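# Converse Invariance Principles for $G$-Brownian-Motion-Driven Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariance principle for $G$-SDEs derives quasi-sure convergence to the kernel of a function $\eta$ from a radially unbounded function $V\ge0$ with $\mathcal LV\le\gamma(t)-\eta(x)$, where $\gamma$ is integrable. The limit set need not be stable, so converse Lyapunov theorems do not say when such a $V$ exists. We prove two converses that assume no stability.

The first concerns continuous coefficients that are bounded for bounded $x$, and any nonempty closed limit set. A function $V$ that is bounded for bounded $x$ exists if and only if boundedness and convergence of the solutions survive all kicks of the state and the clock whose total cost, in a suitable pseudometric, is at most one. It can then be taken $C^\infty$. For autonomous equations, the boundedness restriction on $V$ is unnecessary.

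The second concerns autonomous, locally Lipschitz equations and a compact limit set that cannot be reached in finite time from outside. If the noise is nondegenerate outside this set, quasi-sure convergence alone is equivalent to the existence of $V$. Examples show that $V$ may have to depend on time, and that the hypothesis on the noise cannot simply be dropped.

## 1. Introduction

LaSalle's invariance principle locates the limit set of a dissipative system without requiring that set to be stable. It therefore covers multistable systems, continua of equilibria and sets containing saddles. Mao [2] proved a version for Itô equations. Peng, Zhou, Lin and Mao [1] extended it to equations

$$dx=f(x,t)\,dt+g(x,t)\,dB+h(x,t)\,d\langle B\rangle \tag{1}$$

driven by a $G$-Brownian motion [3], whose volatility is only known to lie in a given set.

Let $\mathcal L$ be the sublinear generator of (1). We call $(V,\gamma,\eta)$ a *certificate* for a closed set $K\subset\mathbb R^d$ if $V\in C^{2,1}(\mathbb R^d\times\mathbb R_+;\mathbb R_+)$, $\gamma\in L^1(\mathbb R_+;\mathbb R_+)$, $\eta\in C(\mathbb R^d;\mathbb R_+)$, and

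$$\lim_{|x|\to\infty}\inf_{t\ge0}V(x,t)=\infty, \tag{UB}$$

$$\mathcal LV(x,t)\le\gamma(t)-\eta(x),\qquad \operatorname{Ker}\eta=K.$$

For locally Lipschitz coefficients that are bounded for bounded $x$, the main theorem of [1] states that a certificate forces quasi-sure convergence to $K$.

A user of this theorem needs to know whether there is a certificate to be found. Stochastic converse Lyapunov theorems start from stability [4–7]; see [8] for their present state. Recent necessary and sufficient certificates in continuous time concern reaching a target [9, 10], rather than converging to it.

The closest earlier work is deterministic. Auslander [11] and Conley [12] constructed Lyapunov functions without stability, and Fathi and Pageault [13] related such functions to chains with summable jumps. These functions do not depend on time, and Section 5 shows that such functions cannot give a converse of [1]. Liu's extension of Conley's theorem [14] produces functions that depend on the realization of the noise. We know of no converse of the principle above, even for Itô equations.

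This article establishes two such converses. Section 2 introduces *kicked solutions*, whose state and clock may jump at stopping times. It also introduces *gauges*, which are pseudometrics that put a price on these jumps. A *cylinder* is a set $\{|x|\le R\}\times\mathbb R_+$. Section 3 proves a smoothing theorem, and Section 4 proves our main results, which read as follows.

**Theorem 1.1.** *Let $f,g,h$ be continuous and bounded on cylinders, and let $K$ be nonempty and closed. A certificate for $K$ with $V$ bounded on cylinders exists if and only if, for some gauge, every kicked solution of cost at most one is almost surely bounded and converges to $K$. In that case $V$ can be taken $C^\infty$. If (1) is autonomous, the same condition characterizes the existence of an arbitrary certificate for $K$.*

The condition is qualitative: it involves no moment, no rate and no uniformity over the volatility scenarios. To prove its sufficiency, we first splice solutions together to show that uniform estimates hold automatically. We then average a value function over the budget for kicks, which makes it continuous; the averaging idea is Hawking's [17]. Finally, we smooth the result and absorb the error in $\gamma$.

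When there is enough noise, kicks need not be mentioned.

**Theorem 1.2.** *Let (1) be autonomous and locally Lipschitz. Let $K$ be a nonempty compact set that solutions starting outside it do not reach in finite time, for instance a compact set of equilibria. Suppose that the noise is nondegenerate outside $K$, or that the volatility is certain and the equation is strong Feller outside $K$. Then all solutions converge to $K$ quasi-surely if and only if there is a certificate for $K$.*

Section 5 gives examples, including applications to $G$-stochastic control. Section 6 concludes, and two technical proofs are placed in the Appendix.

## 2. Preliminaries

Write $G(A)=\frac12\max_{q\in\Gamma}\operatorname{tr}(Aq)$, where $\Gamma$ is a nonempty compact convex set of positive semidefinite $m\times m$ matrices. Put $M=\mathbb R^d\times\mathbb R_+$, with points $y=(x,t)$, and $\mathcal C_R=\{|x|\le R\}\times\mathbb R_+$. The following assumption is always in force.

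**Assumption 2.1.** The coefficients $f,g,h$ are continuous on $M$ and bounded on every cylinder.

With $b^k(y,q)=f^k(y)+\sum_{i,j}h^{kij}(y)q_{ij}$, the operator of [1] is

$$\mathcal LV=\max_{q\in\Gamma}L^qV,\qquad L^qV=V_t+b(\cdot,q)\cdot\nabla V+\tfrac12\operatorname{tr}(gqg^\top\nabla^2V).$$

A *driver* is a continuous martingale $B$, on some filtered probability space, with $B_0=0$, $d\langle B\rangle_t=q_t\,dt$ and $q_t\in\Gamma$. The laws of drivers form the weakly compact set $\mathcal Q$ that represents the $G$-expectation [18, 19].

**Definition 2.2 (Kicked solutions).** A *kicked solution from $y\in M$* is an adapted càdlàg $M$-valued process $Y=(X,\theta)$ on a stochastic interval $[0,\zeta)$, with $Y_{0-}=y$, such that:

- it has finitely many jumps on $[0,t]$ for each $t<\zeta$, a jump at time $0$ being allowed;
- between jumps, $d\theta=dt$ and $dX=f(Y)\,dt+g(Y)\,dB+h(Y)\,d\langle B\rangle$ for a driver $B$;
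- $\zeta=\infty$ unless $X$ is unbounded on $[0,\zeta)$.

A *solution* is a kicked solution without jumps.

Solutions exist from every point, by Skorokhod's existence theorem with constant $q$. If the coefficients are locally Lipschitz in $x$, the laws of solutions are exactly the laws of the $G$-SDE solution under the measures in $\mathcal Q$. Thus "almost surely for every solution" means "quasi-surely".

**Definition 2.3 (Gauges).** A *gauge* is a continuous pseudometric $\varrho$ on $M$ such that $\varrho((x,t),(x',t'))\ge|x-x'|$ and every cylinder is totally bounded. The *cost* of a kicked solution is $\sum_{0\le t<\zeta}\varrho(Y_{t-},Y_t)$. Bounds on the cost are understood almost surely.

The simplest gauge is $|x-x'|$. A larger gauge admits fewer kicks, but total boundedness prevents it from making all late times far from each other.

We use two standard operations on martingale problems [20, Chapter 6].

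- **Restarting.** Conditionally on the past at a stopping time $\tau<\zeta$, the shifted process is a kicked solution from $Y_\tau$, and its cost is no larger.
- **Pasting.** At such a time we may kick to one of countably many points, chosen according to the past, and continue with an independent kicked solution from that point. Simultaneous kicks merge without increasing the cost. We may also continue without any kick.

**Definition 2.4 (Dissipation).** Let $O\subset M$ be relatively open and let $W,\varphi\in C(O)$. We say that $W$ *dissipates* $\varphi$ on $O$ if

$$E\Big[W(Y_\tau)+\int_0^\tau\varphi(Y_t)\,dt\Big]\le W(y)$$

for every solution $Y$ from any $y\in O$, and every bounded stopping time $\tau$ up to which $Y$ stays in a fixed compact subset of $O$. The default is $O=M$.

Dissipation is additive and passes to locally uniform limits. If two functions dissipate $\varphi$, so does their minimum. Dissipation is also a local property. Indeed, take a Lebesgue number for a cover of the compact set, and restart at the successive exits from balls of a smaller fixed radius. There are finitely many such exits before $\tau$, so bounded convergence applies.

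## 3. Smooth Approximation of Dissipating Functions

We need to pass from continuous functions to smooth ones. The local step combines Krylov's method of shaking the coefficients [15] with weak compactness. Its proof is in Appendix 7.1.

**Proposition 3.1.** *Suppose that $W$ dissipates $\varphi$. For every compact $C\subset M$ and every $\varepsilon>0$, there is $V\in C^\infty(M)$ such that $|V-W|\le\varepsilon$ and $\mathcal LV\le-\varphi+\varepsilon$ on $C$.*

The global version follows by Richberg's gluing technique; compare [16].

**Theorem 3.2.** *Suppose that $W$ dissipates $\varphi$. For every continuous $\varepsilon:M\to(0,\infty)$, there is $V\in C^\infty(M)$ such that $|V-W|\le\varepsilon$ and $\mathcal LV\le-\varphi+\varepsilon$ on $M$.*

**Proof.** Take a locally finite family of relatively compact open sets $O_i\subset M$, and compact sets $C_i\subset O_i$ that cover $M$. Let $\chi_i\in C^\infty(M;[-1,1])$ equal $-1$ on $C_i$ and $1$ outside a compact subset of $O_i$. Choose $\varepsilon_i>0$ with $\varepsilon_i(2+|\mathcal L\chi_i|)\le\varepsilon$ on $\overline O_i$.

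Apply Proposition 3.1 on $\overline O_i$ with error $\varepsilon_i/4$, and add $\varepsilon_i\chi_i$ to the result. By sublinearity, the function $V_i$ so obtained satisfies $\mathcal LV_i\le-\varphi+\varepsilon$ on $O_i$. Let $\xi_i$ be independent random variables with a smooth density supported in $[-1/4,1/4]$, and set

$$V(y)=E\min_{i:\,y\in O_i}\big(V_i(y)+\varepsilon_i\xi_i\big).$$

On $O_i$, the $i$th entry differs from $W$ by at most $3\varepsilon_i/2$. Hence $|V-W|\le\varepsilon$.

That entry is smaller than $W$ on $C_i$, and larger than $W$ where $\chi_i=1$. Near a given point $y_0$, therefore, only the finitely many indices with $y_0\in O_i$ can attain the minimum. So locally $V=\mu(V_{i_1},\dots,V_{i_k})$, where $\mu$ is smooth, concave and nondecreasing, and $\sum_l\partial_l\mu=1$. Thus $V$ is smooth, and for each $q\in\Gamma$,

$$L^qV\le\sum_l(\partial_l\mu)\,L^qV_{i_l}\le-\varphi+\varepsilon.\qquad\square$$

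## 4. Converse Invariance Principle in Sublinear Expectation

Fix a nonempty closed set $K$. We say that convergence to $K$ *survives* a gauge if every kicked solution of cost at most one is almost surely bounded and satisfies $\operatorname{dist}(X_t,K)\to0$. Boundedness refers to the component $X$.

Two families of stopping times detect the two ways in which this can fail. In both, $\inf\emptyset=\infty$.

- **(I)** For a fixed $\varphi\in C_c(\mathbb R^d\setminus K;[0,1])$, let $\sigma_n=\inf\{t<\zeta:\int_0^t\varphi(X_s)\,ds\ge n\}$.
- **(II)** Let $\sigma_n=\inf\{t<\zeta:|X_t|\ge n\}$.

**Lemma 4.1 (Automatic uniformity).** *Suppose that convergence to $K$ survives a gauge $\varrho$. For either family, let $p_n(y)$ be the supremum of $P(\sigma_n<\infty)$ over kicked solutions from $y$ of cost at most $1/n$. Then $p_n\to0$ uniformly on cylinders.*

**Proof.** The sequence $p_n$ is nonincreasing. For nonempty $A\subset M$, put $v(A)=\lim_n\sup_Ap_n$. Suppose that $a=v(\mathcal C_R)>0$ for some integer $R$. In case (I), enlarge $R$ so that $\operatorname{supp}\varphi\subset\{|x|\le R-1\}$. For $j\ge0$, put $\varepsilon_j=2^{-j-3}a$ and

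$$(E_j,\tau_j)=\begin{cases}(\mathcal C_R,\ \sigma_1)&\text{in case (I)},\\ (\mathcal C_{R+3j},\ \sigma_{R+3j+2})&\text{in case (II)}.\end{cases}$$

A kicked solution from $E_j$ of cost at most one has $\tau_j>0$, and it has $Y_{\tau_j}\in E_{j+1}$ when $\tau_j<\infty$. Moreover, for $n\ge R+3j+2$, the event $\{\sigma_{n+1}<\infty\}$ implies that $\tau_j<\infty$ and that $\sigma_n<\infty$ for the process restarted at $\tau_j$.

By total boundedness, we can partition $E_j$ into finitely many nonempty Borel cells of $\varrho$-diameter at most $\varepsilon_j$. Choose $n_j\ge\max(R+3j+2,1/\varepsilon_j)$ so large that

$$\sup_{A'}p_{n_j}\le v(A')+\varepsilon_j\quad\text{for every cell }A'\text{ of }E_{j+1}.$$

Let $A$ be a cell of $E_j$. Since $\sup_Ap_{n_j+1}\ge v(A)$, there are a point $y_A\in A$ and a kicked solution $Y^A$ from $y_A$, of cost at most $1/(n_j+1)$, with $P(\sigma_{n_j+1}<\infty)\ge v(A)-\varepsilon_j$. Restarting at $\tau_j$ gives

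$$\sum_{A'}P\big(\tau_j<\infty,\ Y^A_{\tau_j}\in A'\big)\,v(A')\ge v(A)-2\varepsilon_j. \tag{2}$$

Some cell $A_0$ of $E_0$ has $v(A_0)=a$. Start with $Y^{A_0}$, and call this stage $0$. If stage $j$ ends, at its time $\tau_j$, in a cell $A'$ of $E_{j+1}$, kick to $y_{A'}$ and run $Y^{A'}$ as stage $j+1$. A stage that does not end is followed for its whole lifetime.

The result is a kicked solution of cost at most $2\sum_j\varepsilon_j=a/2$. By (2), induction and $v\le1$, the first $J$ stages all end with probability at least $a-2\sum_j\varepsilon_j=a/2$, for every $J$. Hence all stages end with probability at least $a/2$.

On this event, $\int_0^\infty\varphi(X_t)\,dt=\infty$ in case (I), so $X$ does not converge to $K$. In case (II), $X$ is unbounded. Both contradict the hypothesis. $\square$

**Lemma 4.2 (Averaging over the budget).** *Fix a gauge and $\beta>0$. Let the reward $F$ be either $\int_0^\zeta\varphi(X_t)\,dt$ with $\varphi\ge0$ continuous, or the indicator of $\{\sigma_n<\infty\}$ from family (II), in which case put $\varphi=0$. Let $S_s(y)$ be the supremum of $EF$ over kicked solutions from $y$ of cost at most $s$. If $\Lambda=\sup_MS_\beta<\infty$, then*

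$$W(y)=\frac1\beta\int_0^\beta S_s(y)\,ds$$

*satisfies $S_0\le W\le S_\beta$ and $|W(y)-W(y')|\le\Lambda\varrho(y,y')/\beta$, and it dissipates $\varphi$.*

**Proof.** The function $s\mapsto S_s(y)$ is nondecreasing, so $W$ is well defined and lies between $S_0$ and $S_\beta$. An initial kick gives $S_s(y')\le S_{s+\varrho(y,y')}(y)$. Integrating in $s$ yields the Lipschitz bound.

Let $Y$ be a solution from $y$, and let $\tau$ be as in Definition 2.4. For $0<\delta<\beta$, choose a Borel map $\pi:M\to M$ with countable range and $\varrho(z,\pi(z))\le\delta$. At time $\tau$, kick to $\pi(Y_\tau)$ and paste a nearly optimal kicked solution of cost at most $s$. This gives

$$E\Big[\int_0^\tau\varphi(X_t)\,dt+S_s(\pi(Y_\tau))\Big]\le S_{s+\delta}(y).$$

Integration over $0\le s\le\beta-\delta$ yields

$$(\beta-\delta)E\int_0^\tau\varphi(X_t)\,dt+\beta\,EW(\pi(Y_\tau))-\Lambda\delta\le\beta W(y).$$

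Let $\delta\to0$ and use the Lipschitz bound. $\square$

We can now prove Theorem 1.1 in a more complete form.

**Theorem 4.3.** *Under Assumption 2.1, the following statements are equivalent for a nonempty closed set $K$.*

*(a) Convergence to $K$ survives some gauge.*

*(b) There is a continuous $W:M\to\mathbb R_+$, bounded on cylinders and satisfying (UB), which dissipates some $\eta\in C(\mathbb R^d;\mathbb R_+)$ with $\operatorname{Ker}\eta=K$.*

*(c) There is a certificate for $K$ with $V$ bounded on cylinders.*

*In (c), $V$ can be taken $C^\infty$, and $\gamma$ can be any prescribed positive continuous integrable function. If (1) is autonomous, the words "bounded on cylinders" can be deleted from (b) and (c).*

**Proof.** *(c) implies (b).* Take $W=V+\int_t^\infty\gamma(s)\,ds$ and apply Itô's formula.

*(b) implies (c).* Apply Theorem 3.2 with $\varepsilon(x,t)=\min(1,\gamma(t))$, and add $1$ to the resulting function.

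*(b) implies (a).* Take the smooth $V$ just obtained with $\gamma=e^{-t}$, and put $U=V+e^{-t}$. Then $\mathcal LU\le-\eta$. Since $U$ is bounded on cylinders,

$$\varrho(y,y')=|x-x'|+|U(y)-U(y')|$$

is a gauge. For a kicked solution from $y$ of cost at most one, Itô's formula gives

$$U(Y_t)+\int_0^t\eta(X_s)\,ds\le U(y)+1+N_t,$$

where $N$ is a continuous local martingale on $[0,\zeta)$. It is bounded below, so it converges. By (UB), $X$ is bounded. Hence $\zeta=\infty$ and $\int_0^\infty\eta(X_t)\,dt<\infty$ almost surely.

Let $0\le\chi\in C_c^\infty(\mathbb R^d\setminus K)$. By Assumption 2.1, there is a constant $c$ with $\chi+|L^q\chi|+|g^\top\nabla\chi|^2\le c\eta$ for all $q\in\Gamma$. So $\chi(X)$ has integrable drift and finite quadratic variation. Its jumps are summable, because $\varrho\ge|x-x'|$. Thus $\chi(X_t)$ converges, and the limit is zero because $\int_0^\infty\chi(X_t)\,dt<\infty$.

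Using countably many such $\chi$, we see that $X$ has no limit point outside $K$. Being bounded, it converges to $K$.

*(a) implies (b).* Fix $\varphi$ as in family (I). By Lemma 4.1, there is $n$ with $p_n\le1/2$ on a cylinder containing all states within distance one of $\operatorname{supp}\varphi$. Take a kicked solution of cost at most $1/n$ from any point. Restarting at $\sigma_k$ gives $P(\sigma_{k+n}<\infty)\le\frac12P(\sigma_k<\infty)$ for $k\ge1$. Therefore

$$P\Big(\int_0^\zeta\varphi(X_t)\,dt>1+in\Big)\le2^{-i},\qquad i\ge0. \tag{3}$$

So Lemma 4.2, with $\beta=1/n$, provides a bounded continuous nonnegative function that dissipates $\varphi$. Apply this to a sequence $\varphi_j$ whose positivity sets cover $\mathbb R^d\setminus K$, and call the resulting functions $W_j$.

For family (II), choose $n_j$ with $p_{n_j}\le2^{-j}$ on $\mathcal C_j$. Lemma 4.2, with $\beta=1/n_j$, provides a continuous $H_j:M\to[0,1]$ that dissipates $0$. It satisfies $H_j\le2^{-j}$ on $\mathcal C_j$, and $H_j=1$ where $|x|\ge n_j$. With $c_j=2^{-j}/(1+\sup W_j)$, set

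$$W=\sum_jc_jW_j+\sum_jH_j,\qquad \eta=\sum_jc_j\varphi_j. \tag{4}$$

The series converge uniformly on cylinders, and the sum of the $H_j$ ensures (UB). Hence (b) holds.

*The autonomous case.* A certificate, bounded on cylinders or not, gives a continuous $W\ge0$ that satisfies (UB) and dissipates $\eta$. Given any such $W$, put

$$\widetilde W(x,t)=\min_{0\le s\le t}W(x,s).$$

This function is continuous and satisfies (UB). It is bounded on cylinders, since $\widetilde W(x,t)\le W(x,0)$.

Let $s$ attain the minimum at $(x,t)$. A solution from $(x,t)$ is also a solution from $(x,s)$ after a shift of its clock, and $\widetilde W(X_\tau,t+\tau)\le W(X_\tau,s+\tau)$. Hence $\widetilde W$ dissipates $\eta$, and (b) holds as stated. $\square$

The simplest gauge gives a concrete sufficient condition.

**Corollary 4.4.** *Let (1) be autonomous with continuous coefficients. Suppose that solutions remain almost surely bounded and convergent to $K$ under all kicks of the state of total length at most one. Then there is a $C^\infty$ certificate for $K$ such that $V(\cdot,t)$ converges uniformly as $t\to\infty$.*

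**Proof.** Use the gauge $|x-x'|$. By the Lipschitz bound in Lemma 4.2, the function (4) does not depend on $t$. Smooth it with error $e^{-t}$ and add $1$. $\square$

We turn to Theorem 1.2. Write $D=\mathbb R^d\setminus K$.

**Assumption 4.5.** The equation is autonomous and locally Lipschitz, $K$ is nonempty and compact, and solutions from $D$ almost surely do not reach $K$ in finite time. In addition, one of the following holds:

1. $g(x)qg(x)^\top$ is positive definite for all $x\in D$ and $q\in\Gamma$;
2. $\Gamma$ is a single point, and $x\mapsto E[\psi(X^x_t);t<\zeta]$ is continuous on $D$ for all $t>0$ and all bounded Borel $\psi$.

The condition that $K$ is not reached holds whenever $f,g,h$ vanish on $K$. In that case the coefficients are $O(\operatorname{dist}(x,K))$ near $K$. The logarithm of a regularized distance to $K$ then has bounded drift and diffusion near $K$.

Conditions 1 and 2 are used only through the next lemma, which is proved in Appendix 7.2.

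**Lemma 4.6.** *Suppose that Assumption 4.5 holds and that no solution explodes. For every $x\in D$ and $\varepsilon>0$, there are $t_0\in(0,\varepsilon]$ and a neighbourhood $N$ of $x$ with the following property. For $z,z'\in N$ and any solution $X$ from $z$, there is a solution $X'$ from $z'$ such that the laws of $X_{t_0+\cdot}$ and $X'_{t_0+\cdot}$ differ by at most $\varepsilon$ in total variation.*

**Theorem 4.7.** *Under Assumption 4.5, the solutions from all initial points are global and converge to $K$ quasi-surely if and only if there is a certificate for $K$. The certificate can be taken $C^\infty$.*

**Proof.** Sufficiency follows from Theorem 4.3. For necessity, we verify statement (b) of that theorem. No kicks occur in this proof.

The law of the solution is weakly continuous in $(x,Q)\in\mathbb R^d\times\mathcal Q$. For bounded Lipschitz coefficients, this follows from the uniform convergence of the Euler approximations. The general case follows by truncation, since no solution explodes. Consequently, for a nonnegative Borel reward with finite value, nearly optimal scenarios $Q$ can be chosen universally measurably in $x$ [21, Proposition 7.50]. They can therefore be pasted at stopping times without a kick.

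*Step 1: uniformity.* For either family (I) or (II), now let $p_n(x)$ be the supremum of $P(\sigma_n<\infty)$ over solutions from $x$. Put $v=\lim_np_n$.

Fix $x\in D$ and apply Lemma 4.6. During $[0,t_0]$, the integral in (I) increases by at most $\varepsilon$. Local boundedness of the coefficients also gives

$$E\Big[1\wedge\sup_{t\le t_0}|X_t-z|\Big]\longrightarrow0\qquad(\varepsilon\to0), \tag{5}$$

uniformly over solutions from points $z$ near $x$. So, given $\delta>0$, there is a neighbourhood $N$ of $x$ such that

$$p_{n+1}(z)\le p_n(z')+\delta\qquad(z,z'\in N,\ n\ge|x|+1).$$

Hence $v$ is continuous on $D$, and $p_n\to v$ locally uniformly on $D$.

Suppose that $a=v(x_0)>0$ for some $x_0\in D$. Choose an integer $R$ with $K\cup\{x_0\}\subset\{|x|<R\}$. For $j\ge0$, put $\varepsilon_j=2^{-j-3}a$. Let $\tau_j=\sigma_1$ in case (I), and $\tau_j=\sigma_{R+j}$ in case (II). When $\tau_j$ is finite, the stage ends in a compact subset of $D$, namely $\operatorname{supp}\varphi$ or the sphere of radius $R+j$.

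Choose $n_j\ge R+j$ with $p_{n_j}\le v+\varepsilon_j$ on that set. From each possible starting point $z$ of stage $j$, select measurably a solution that is $\varepsilon_j$-optimal for $p_{n_j+1}(z)$. Restarting gives

$$E[v(X_{\tau_j});\tau_j<\infty]\ge v(z)-2\varepsilon_j.$$

Paste these stages. As in Lemma 4.1, they all end with probability at least $a/2$, which contradicts convergence to $K$. Thus $v=0$ on $D$.

In case (I), restarting now gives (3) for all solutions, with a suitable $n$. In case (II), restarting on a sphere surrounding $K$ shows that $p_n\to0$ uniformly on bounded sets.

*Step 2: a function on $D$.* Consider the rewards

$$F=\int_0^\infty\varphi(X_t)\,dt\qquad\text{and}\qquad F=1\wedge\Big(\sup_t|X_t|-n\Big)^+,$$

and let $u(x)$ be the supremum of $EF$ over solutions from $x$. By (3), each reward is uniformly integrable over all solutions, so $u$ is bounded.

Deleting the initial segment $[0,t_0]$ does not increase either reward. It decreases the first by at most $t_0$. It decreases the second by at most $1\wedge\sup_{t\le t_0}|X_t-X_{t_0}|$. Lemma 4.6 and (5) therefore show that $u$ is continuous on $D$. By pasting, $u$ dissipates $\varphi$ in the first case and $0$ in the second.

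The second value is at most the function $p_n$ of family (II), and it equals $1$ where $|x|\ge n+1$. Summing as in (4), we obtain a continuous $W_0:D\to\mathbb R_+$ that is bounded on bounded sets and tends to infinity at infinity. On $D\times\mathbb R_+$, it dissipates a continuous function $\eta_0(x)>0$.

*Step 3: a barrier at $K$.* The function $W_0$ need not extend continuously to $K$. To repair this, put $\chi_j=1\wedge(2-j\operatorname{dist}(\cdot,K))^+$ and

$$\psi_j(x)=\max_{Q\in\mathcal Q}E_Q\sup_{t\ge0}e^{-t}\chi_j(X_t^x).$$

The expectation is continuous in $(x,Q)$, so $\psi_j$ is continuous. Since $K$ is not reached, the expectation decreases to zero on $D\times\mathcal Q$ as $j\to\infty$. By Dini's theorem, $\psi_j\to0$ locally uniformly on $D$. Also, $\psi_j=1$ near $K$, and pasting shows that $e^{-t}\psi_j(x)$ dissipates $0$.

Summing a sufficiently sparse subsequence gives a continuous $\psi:D\to\mathbb R_+$ that tends to infinity at $K$. The function $\Phi(x,t)=e^{-t}\psi(x)$ dissipates $0$ on $D\times\mathbb R_+$. Set $\Phi=\infty$ on $K\times\mathbb R_+$.

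*Step 4: extension across $K$.* Choose $R$ with $K\subset\{|x|<R-1\}$. Rescale $\psi$ so that $\psi\le1$ on $\{R-1\le|x|\le R\}$. Let $A$ be the supremum of $W_0$ on $D\cap\{|x|\le R\}$, and define

$$W_1=\begin{cases}A+2,&x\in K,\\ \min(W_0+\Phi,\ A+2),&x\in D,\ |x|\le R,\\ W_0+\Phi,&|x|>R.\end{cases}$$

This function is constant near $K\times\mathbb R_+$. It equals $W_0+\Phi$ wherever $\Phi<2$ or $|x|>R-1$. Hence it is continuous on $M$, bounded on cylinders, and satisfies (UB).

Let $\eta=\min(\eta_0,(1+\psi)^{-1})$ on $D$ and $\eta=0$ on $K$. Then $\eta$ is continuous, with kernel $K$. On the open set $\{\Phi>1\}$ we have $\eta\le e^{-t}$, so constants dissipate $\eta-e^{-t}$ there. The function $W_0+\Phi$ dissipates $\eta-e^{-t}$ throughout $D\times\mathbb R_+$.

By locality and closure under minima, $W_1$ dissipates $\eta-e^{-t}$ on $M$. Thus $W_1+e^{-t}$ satisfies statement (b) of Theorem 4.3. $\square$

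## 5. Illustrative Examples: $G$-Stochastic Control and the Limits of the Principle

**Example 5.1 (Control towards several equilibria).** Let $f$ be locally Lipschitz and vanish on a nonempty compact set $K$. Let $m=d$, and let every matrix in $\Gamma$ be positive definite. Consider the controlled system

$$dx=f(x)\,dt+k\operatorname{dist}(x,K)\,dB,\qquad k\ne0.$$

Assumption 4.5 holds. So every gain $k$ that achieves quasi-sure convergence to $K$ from all initial points can be certified by the principle of [1], even if some equilibria remain unstable. By Theorem 4.3, this convergence also survives kicks priced by some gauge.

**Example 5.2 (Smoothness can require time dependence).** Take $\Gamma=[\underline\sigma^2,\overline\sigma^2]$ and

$$dx=x\,dt+kx\,dB,\qquad k^2\underline\sigma^2>2.$$

This is a scalar instance of the noise control studied in [1]. The explicit solution converges to $0$ quasi-surely, so Theorem 4.7 gives a smooth certificate. No certificate is independent of time; compare [5, Remark 5.5].

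Indeed, a time-independent $V$ would satisfy $\mathcal LV\le-\eta$. Use the constant scenario $q=\underline\sigma^2$. Fatou's lemma gives $V(x)>V(0)$ for $x\ne0$. The solution from $x\in(0,1)$ reaches $1$ with probability $x^\alpha$, where $\alpha=1-2/(k^2\underline\sigma^2)\in(0,1)$. Optional stopping gives

$$V(x)-V(0)\ge(V(1)-V(0))\,x^\alpha,$$

which contradicts differentiability at $0$.

**Example 5.3 (Continuity can require time dependence).** On $\mathbb C$, in polar coordinates $z=re^{i\vartheta}$, take $g=h=0$ and

$$\dot r=\frac{r(1-r)}{1+r},\qquad \dot\vartheta=\frac{r(1-\cos\vartheta)}{1+r}.$$

This vector field is locally Lipschitz and has a complete flow $\phi_t$. The function $\eta=\dot\vartheta+|\dot r|/(1+r^2)$ has kernel $K=\{0,1\}$. Its integral along any full orbit is at most $2\pi+\pi/2<8$. Hence

$$W(z,t)=\max(|z|,1)+8-\int_{-t}^0\eta(\phi_sz)\,ds$$

satisfies statement (b) of Theorem 4.3, and a smooth certificate exists.

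However, the unit circle is a homoclinic loop at $1$. No continuous function of $z$ alone can decrease strictly along it. By Lemma 4.2 and (4), convergence to $K$ then survives no gauge that ignores the clock.

**Example 5.4 (Convergence alone is insufficient).** Again take $g=h=0$, and consider

$$\dot z=(4-|z|^2)\big[(|z|^2-1)^3+i|z-1|^2\big]z.$$

Every solution converges to the compact set of equilibria $K=\{0,1\}\cup\{|z|=2\}$. For $1<r\le3/2$,

$$\frac{d\vartheta}{dr}=\frac{|z-1|^2}{r(r^2-1)^3}\ge\frac c{r-1}$$

with a constant $c>0$. So, as $|z_0|\downarrow1$, the solution from $z_0$ makes arbitrarily many turns before reaching $r=3/2$.

Each turn spends a time bounded away from zero in the compact set $\{1\le|z|\le3/2,\ \operatorname{Re}z\le0\}$, which is disjoint from $K$. A certificate would give

$$\int_0^\infty\eta(z(t))\,dt\le V(z_0,0)+\|\gamma\|_{L^1}.$$

The right side stays bounded as $|z_0|\downarrow1$, while the left side does not. Hence there is no certificate for $K$. All parts of Assumption 4.5 hold here, except for the alternative conditions 1 and 2 on the noise.

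## 6. Conclusion

For autonomous equations with continuous coefficients, Theorem 4.3 identifies exactly the convergence statements that a certificate can prove. For time-dependent coefficients, it does so among certificates bounded on cylinders. Under Assumption 4.5, the invariance principle is necessary as well as sufficient for quasi-sure convergence.

Two questions remain open here. We have not characterized certificates that are unbounded on cylinders for nonautonomous equations. We also do not know whether a Hörmander-type condition yields Lemma 4.6 when the volatility is uncertain. If it does, Theorem 4.7 extends to that case with the same proof.

## 7. Appendix

### 7.1. Proof of Proposition 3.1

Let $C_1$ and $C_2$ be the closed neighbourhoods of $C$ in $M$ of Euclidean radii $1$ and $2$. Multiply $f,g,h,W,\varphi$ by a compactly supported cutoff equal to one on $C_2$, and keep the same notation. All these functions are now bounded and uniformly continuous. For a continuous process $Y$, put

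$$J_\lambda(Y)=E\int_0^\infty\lambda e^{-\lambda t}W(Y_t)\,dt.$$

*Step 1: choice of $\lambda$.* A solution of the modified equation from $y\in C_1$ solves the original equation until its exit time $\tau$ from the unit ball about $y$. A fourth moment estimate gives $P(\tau\le t)\le ct^2$. Dissipation up to $t\wedge\tau$ and uniform continuity of $\varphi$ therefore give

$$EW(Y_t)\le W(y)-t\varphi(y)+t\omega(t).$$

Here $\omega$ is bounded, $\omega(0+)=0$, and $\omega$ does not depend on $y\in C_1$ or on the solution. Integrating, we can fix $\lambda$ so large that all these solutions satisfy

$$\lambda\big(J_\lambda(Y)-W(y)\big)\le-\varphi(y)+\varepsilon/4. \tag{6}$$

We also take $\lambda$ so large that $|J_\lambda(Y)-W(Y_0)|\le\varepsilon/2$ whenever $Y=(X,\theta)$ has a deterministic initial value, $d\theta=dt$, and $X$ is an Itô process with drift bounded by $\sup|b|+3$ and diffusion coefficient bounded by $\sup|gq^{1/2}|+3$.

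*Step 2: an enlarged control problem.* For $0<\delta<1$, mollify the coefficients to obtain $b_\delta(y,q)$ and $\Sigma_\delta(y,q)$, within $\delta$ of $b(y,q)$ and $g(y)q^{1/2}$. They are bounded, continuous, and Lipschitz in $y$ uniformly in $q$. With $w$ a standard Brownian motion, consider

$$dX=(b_\delta(Y,q_t)+\alpha_t)\,dt+(\Sigma_\delta(Y,q_t)+\Xi_t)\,dw,\qquad d\theta=dt,$$

with progressively measurable controls $q_t\in\Gamma$ and $|\alpha_t|,|\Xi_t|\le2\delta$. Let $U_\delta(y)$ be the supremum of $J_\lambda(Y)$ over controlled processes from $y$.

This is a control problem with bounded Lipschitz coefficients and a compact control set. By [22, Chapter 3], on letting the horizon tend to infinity, $U_\delta$ is continuous and satisfies

$$E\Big[e^{-\lambda\tau}U_\delta(Y_\tau)+\int_0^\tau\lambda e^{-\lambda s}W(Y_s)\,ds\Big]\le U_\delta(y) \tag{7}$$

for every controlled process from $y$ and every bounded stopping time $\tau$. By Step 1, $|U_\delta-W|\le\varepsilon/2$.

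We claim that, for small $\delta$,

$$\lambda(U_\delta-W)\le-\varphi+\varepsilon/2\quad\text{on }C_1. \tag{8}$$

Otherwise there are $\delta_n\to0$, points $y_n\to y$ in $C_1$, and controlled processes $Y^n$ from $y_n$ with

$$\lambda\big(J_\lambda(Y^n)-W(y_n)\big)\ge-\varphi(y_n)+\varepsilon/3.$$

The process $B^n=\int(q^n)^{1/2}\,dw$ is a driver. With this driver, $Y^n$ solves the modified equation up to an error whose drift and diffusion coefficients are at most $3\delta_n$.

The triples $(Y^n,B^n,\langle B^n\rangle)$ are tight. Along a convergent subsequence, uniform moment bounds show that the limit $B$ is a martingale in the filtration of the limit triple, and that its bracket is the limit of the brackets. The difference quotients of this bracket lie in $\Gamma$, because $\Gamma$ is closed and convex. So $B$ is a driver.

The stochastic integrals converge jointly with the triples by [23, Theorem 2.2]. Thus the limit $Y$ solves the modified equation from $y$. Since $J_\lambda(Y^n)\to J_\lambda(Y)$, this contradicts (6) and proves (8).

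*Step 3: mollification.* Fix such a $\delta$ and write $U=U_\delta$. Choose $r\in(0,1/2)$ so that, between points at distance at most $2r$, the functions $b(\cdot,q)$ and $gq^{1/2}$ change by at most $\delta$, and $W$ and $\varphi$ change by at most $\varepsilon/2$.

Let $\kappa$ be a smooth probability density supported in $\{z\in\mathbb R^{d+1}:|z|<r,\ z_{d+1}>0\}$, and write $u^\kappa(y)=\int u(y+z)\kappa(z)\,dz$. Then $V=U^\kappa$ is smooth on $M$, including at $t=0$, and $|V-W|\le\varepsilon$.

Fix $y\in C$ and $q\in\Gamma$, and put

$$Z_s=\big(b(y,q)s+g(y)q^{1/2}w_s,\ s\big).$$

Let $\tau$ be the minimum of $t$ and the exit time of $Z$ from the ball of radius $r$. For every $z\in\operatorname{supp}\kappa$, the process $y+z+Z$ is an admissible controlled process up to $\tau$, because the required controls $\alpha,\Xi$ have norm at most $2\delta$.

Apply (7) to this process and integrate against $\kappa(z)\,dz$. Then apply Itô's formula to $V$, divide by $t$, and let $t\to0$. Together with (8), this gives

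$$L^qV(y)\le\lambda(U-W)^\kappa(y)\le-\varphi^\kappa(y)+\varepsilon/2\le-\varphi(y)+\varepsilon.$$

Taking the maximum over $q$ completes the proof. $\square$

### 7.2. Proof of Lemma 4.6

Under condition 2, the solution is a strong Feller Markov process on $D$. The product of two strong Feller Markov kernels is continuous in total variation [25, Chapter 1, §5]. Apply this to two kernels of duration $\varepsilon/2$, and use the Markov property.

Under condition 1, we use coupling by change of measure, as in [24]. Choose a closed ball in $D$ with centre $x$ and radius $r$. On it, $gqg^\top$ is uniformly positive definite. Let $t_0<\min(\varepsilon,1,r/2)$, and let $z,z'$ be within $\min(r,t_0)/4$ of $x$.

Given a solution $X$ from $z$ with driver $B$, define $X'$ from $z'$ by the same equation and the same driver, with the additional drift

$$\xi_t=\frac{X_t-X'_t}{t_0-t}.$$

Switch this drift off at the first time $\tau$ at which $|X_t-x|=r/2$, or $|\xi_t|=1$, or $t=t_0$. Until then, both processes lie in the ball, and

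$$d\xi_t=\frac{[b(X_t,q_t)-b(X_t',q_t)]\,dt+[g(X_t)-g(X'_t)]\,dB_t}{t_0-t}.$$

The coefficients in this equation are bounded by a constant times $|\xi_t|$. The Burkholder and Gronwall inequalities give

$$E\sup_{t<\tau}|\xi_t|^2\le c\,|z-z'|^2/t_0^2.$$

Choose first $t_0$ and then $N$ small enough. Then $\tau=t_0$ with probability at least $1-\varepsilon/2$. On this event $X'_{t_0}=X_{t_0}$, and the two paths agree afterwards by pathwise uniqueness.

Finally, put

$$\nu_t=1_{\{t<\tau\}}\,g(X'_t)^\top\big(g(X'_t)q_tg(X'_t)^\top\big)^{-1}\xi_t.$$

This process is bounded by a constant independent of $t_0$. Let $P'$ have density $\mathcal E(-\int\nu\cdot dB)_{t_0}$ with respect to $P$, where $\mathcal E$ is the stochastic exponential.

By Girsanov's theorem, $B'=B+\int q\nu\,dt$ is a $P'$-martingale with the same bracket as $B$. So it is a driver, and under $P'$ the process $X'$ is a solution from $z'$ with this driver. Moreover, $\|P'-P\|_{\mathrm{TV}}\le c\sqrt{t_0}$, which is at most $\varepsilon/2$ if $t_0$ was chosen small enough. Adding the two errors proves the lemma. $\square$
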